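# On the critical order of the explicit-implicit discretization of the Euler-Lagrange ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

The order $p$ Euler-Lagrange ODE minimizes a convex function at the rate $O(1/t^p)$, but for $p>2$ its explicit-implicit Euler discretization blows up on quadratics. We ask which objective functions escape this instability. For a $C^\infty$ convex function with a unique minimizer and $2<p<4$, we prove that the method converges from all bounded initial data, with a small fixed step size, if and only if the Hessian at the minimizer is zero. More generally, let $m\ge4$ and $M$ be the least and greatest orders of vanishing along lines through the minimizer. We prove convergence at the rate $O(k^{-pM/(M-2)})$ for every $p$ below the critical order $p_c=m(M-2)/(M-m)$. When $m$ divides $M$, a convex polynomial in two variables shows that $p_c$ cannot be increased.

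## 1 Introduction

Su et al. [8] described Nesterov's method by a second order ODE. Wibisono et al. [10] placed this ODE in a family with arbitrarily fast polynomial rates, and observed that its explicit-implicit Euler discretization is unstable. Walker and Zhang [9] explained this for quadratics. With step size $\delta$, $\epsilon=\delta^p$ and largest curvature $L$, an eigenvalue of the update matrix leaves the unit disc near iteration
$$k=\left(\frac{4}{CLp^2\epsilon}\right)^{1/(p-2)}.\tag{1.1}$$
They proposed the quadratic case as a guide to general convex functions. We ask the opposite question: **on which convex functions does the unmodified method converge?**

Flat minima are known to permit long steps. The closest result is that of Zhang et al. [12], who assume inequalities of the form $\|D^jf\|\lesssim(f-f^*)^{1-j/p}$. They obtain the rate $O(N^{-ps/(s+1)})$ for an order $s$ Runge-Kutta method, using stronger damping and a step size that shrinks with the number of iterations $N$. On a quartic loss they also observed stability at order $6$, which their theorem does not cover. Wilson et al. [11] exploit similar assumptions by rescaling the gradient.

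We keep the method and its step size fixed, allow $p$ to exceed the order of flatness, and prove matching divergence results.

### 1.1 Problem Setting

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$, with a unique minimizer. We normalize so that $x^*=0$ and $f(0)=0$. The sublevel sets of $f$ are then compact.

Suppose $f$ is $C^\infty$. For each $\xi\ne0$, the function $s\mapsto f(s\xi)$ vanishes at $0$ to an even or infinite order. By convexity the sets
$$V_j=\{\xi: f(s\xi)=O(|s|^j)\text{ as }s\to0\}$$
are nested subspaces, so only finitely many orders occur. Let $m$ be the least and $M$ the greatest. Then $m\ge4$ exactly when $\nabla^2f(0)=0$, and $M<\infty$ if $f$ is analytic. For $m\geq4$ we define the **critical order**
$$p_c=\frac{m(M-2)}{M-m}.$$
We set $p_c=\infty$ if $m=M$. If $M=\infty$, we set $p_c=m$ and $M/(M-2)=1$.

### 1.2 The Continuous Time Solution

For $C>0$ and $p\ge2$, the Euler-Lagrange ODE is
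$$\ddot X+\frac{p+1}{t}\dot X+Cp^2t^{p-2}\nabla f(X)=0.$$
In the time variable $\tau=2\sqrt C\,t^{p/2}$ it becomes the ODE of [8]. Aujol et al. [1, Theorem 4.5] proved that $f(X)=O(\tau^{-2M/(M-2)})$ if $\langle x,\nabla f(x)\rangle\ge4f(x)$ and $f(x)\ge c|x|^M$ near $0$. This is the rate we seek in discrete time.

### 1.3 Discretization Scheme

Fix an integer $k_0>p$ and put $t_k=\delta k$. For $k\ge k_0$ the method is
$$x_{k+1}=x_k+\frac pk(z_k-x_k),\qquad z_{k+1}=z_k-\frac{Cp\,t_{k+1}^p}{k+1}\nabla f(x_{k+1}).\tag{1.2}$$
We call $(x_{k_0},z_{k_0})$ the *initial pair*, and write $\mathcal B_R$ for the set of pairs with $|x_{k_0}|,|z_{k_0}|\le R$. Eliminating $z$ gives, for $k>k_0$,
$$x_{k+1}=(1+\beta_k)x_k-\beta_kx_{k-1}-\gamma_k\nabla f(x_k),\qquad \beta_k=1-\frac{p+1}{k},\quad\gamma_k=Cp^2\epsilon k^{p-2}.\tag{1.3}$$

### 1.4 Our Contribution

The table gives the end behavior for small fixed $\delta$ and initial pairs in $\mathcal B_R$.

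| Objective | Order | End behavior |
|---|---|---|
| any $f$ with $\nabla^2f(0)\ne0$ | $p>2$ | diverging for almost every pair |
| any $C^\infty$ $f$ with $\nabla^2f(0)=0$ | $p<p_c$ | converging for every pair, at rate $O(k^{-pM/(M-2)})$ |
| $(u^2+y^{2r})^{m/2}$, where $M=rm$ | $p>p_c$ | diverging for almost every pair |

Above the critical order, the exponent $1/(p-2)$ in (1.1) is replaced by $1/(p-p_c)$, and this exponent is sharp on the same examples. For the powers $|x|^q$ with $2<q<4$, we find the threshold $(q+2)/(4-q)$.

## 2 Our Approach

A run is **converging** if $x_k\to0$ and **diverging** if $(x_k)$ is unbounded. The letters $B,c$ denote positive constants that may change from line to line. Unless we say otherwise, they do not depend on $\delta$, on $k$, or on the initial pair in $\mathcal B_R$.

To prove divergence, we show that converging runs are confined to sets of too small a volume.

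**Proposition 2.1.**

*(a) If $p>2$, every run is converging or diverging.*

*(b) The map from the initial pair to $(x_k,z_k)$ is a $C^1$ diffeomorphism whose Jacobian determinant is a constant $\asymp k^{-pd}$. If $\sum_k k^{pd}\operatorname{vol}(\Omega_k)<\infty$, then for almost every initial pair, $(x_k,z_k)\in\Omega_k$ for only finitely many $k$.*

*Proof.* On a bounded run, (1.3) gives $\nabla f(x_k)=O(1/\gamma_k)$, so the only limit point is $0$. For (b), step $k$ is a linear map of determinant $(1-p/k)^d$ followed by a shear. The last claim is the Borel-Cantelli lemma. ∎

**Proposition 2.2.** *Let $q>2$ and $\nu_k=\gamma_k^{-1/(q-2)}$. Suppose that $0\le u_k\to0$ and*
$$c\gamma_ku_k^{q-1}\le u_{k-1}+2u_k+u_{k+1}\qquad(k>K).$$
*Then $u_k\le B\nu_k\max(1,u_K/\nu_K)$ for $k\ge K$, where $B$ depends only on $p,q,c$.*

*Proof.* Let $U_k=\max_{j\ge k}u_j$, and apply the hypothesis where this maximum is attained. We find that either $U_K=u_K$ or $c\gamma_KU_K^{q-2}\le4$. For $k>K$ we find $c\gamma_kU_k^{q-1}\le4U_{k-1}$, so $(U_k/\nu_k)^{q-1}\le BU_{k-1}/\nu_{k-1}$. Hence $U_k/\nu_k\le\max(B^{1/(q-2)},U_{k-1}/\nu_{k-1})$. ∎

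To prove convergence, we need two facts about smooth convex functions. The first says that flatness inequalities like those of [12] hold automatically, with an arbitrarily small loss in the exponent.

**Proposition 2.3.** *Let $f$ be $C^\infty$, and let $n$ be real with $2<n<m$. For each $j\ge1$,*
$$\|D^jf(x)\|\le B_j\,e^{1-j/n}\qquad\text{whenever } f(x)\le e,\quad 0<e\le1.$$

*Proof.* If $m=\infty$, replace it by a finite number larger than $n$. Taylor's theorem gives $f(x)=O(|x|^m)$. Put $\lambda=e^{1/n-1/m}$ and fix an integer $J\ge j$ with $J(1/n-1/m)\ge1$.

On $[-1,1]$, the function $s\mapsto f((1+\lambda s)x)$ is within $O(e)$ of its Taylor polynomial of degree $J$. On $[-1,0]$ it lies between $0$ and $e$. Equivalence of norms on polynomials of degree at most $J$ gives $f((1+\lambda)x)=O(e)$.

For $|\xi|\le1$, the point $x+e^{1/n}\xi$ is a convex combination of $(1+\lambda)x$ and $(1+\lambda)e^{1/m}\xi$. Thus $f(x+e^{1/n}\xi)=O(e)$. Its Taylor polynomial of degree $J$ in $\xi$ is then $O(e)$ on the unit ball, and so are its coefficients. ∎

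The second fact is a consequence of Schulz's normal form [7]. We include a proof.

**Proposition 2.4.** *Let $f$ be $C^\infty$ with $M<\infty$. There are $\kappa>0$ and a symmetric matrix $0\prec W\preceq I/m$ such that, on $\{f\le1\}$,*
$$|x|\le Bf(x)^{1/M},\qquad |\langle Wx,\nabla f(x)\rangle-f(x)|\le Bf(x)^{1+\kappa}.$$

*Proof.* Choose orthonormal coordinates adapted to the subspaces $V_j$. Let $m_i$ be the order along the $i$th axis, and put $W=\operatorname{diag}(1/m_i)$ and $S(x)=\sum|x_i|^{m_i}$. Convexity gives $f\le BS$ near $0$, so $f(\lambda^W\xi)=O(\lambda)$ as $\lambda\downarrow0$.

Give the monomial $x^\alpha$ the weight $\sum\alpha_i/m_i$. The Taylor polynomial of degree $M$ has remainder $O(S^{1+1/M})$, so it has no monomial of weight below $1$. Its part of weight $1$ is
$$P(\xi)=\lim_{\lambda\downarrow0}\lambda^{-1}f(\lambda^W\xi),$$
a nonnegative convex polynomial.

The zero set of $P$ is convex and algebraic and contains $0$, so it is a subspace. It is invariant under $\lambda^W$. If it were nontrivial, it would contain an eigenvector $\xi$ of $W$, say with eigenvalue $1/j$. But $\xi\notin V_{j+1}$, so $P(\xi)>0$. Hence $P\asymp S$.

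Euler's identity gives $\langle Wx,\nabla P\rangle=P$. Both $f-P$ and $\langle Wx,\nabla(f-P)\rangle$ are $O(S^{1+\kappa})$ for some $\kappa>0$. This proves the claims near $0$, and compactness extends them to $\{f\le1\}$. ∎

Next we write the method in mechanical variables:
$$\tau_k=2\sqrt C\,t_k^{p/2},\quad\sigma_k=\frac p{2k},\quad s_k=\sigma_k\tau_k,\quad v_k=\frac{2(z_k-x_k)}{\tau_k},\quad E_k=f(x_k)+\tfrac12|v_k|^2.$$
Then $\tau_{k+1}/\tau_k=1+\sigma_k+O(k^{-2})$, and (1.2) becomes
$$x_{k+1}=x_k+s_kv_k,\qquad v_{k+1}=\lambda_kv_k-s_{k+1}\nabla f(x_{k+1}),\tag{2.1}$$
where $\lambda_k=(1-2\sigma_k)\tau_k/\tau_{k+1}=1-3\sigma_k+O(k^{-2})$. In particular,
$$\tau_{k+1}^3\lambda_k=\tau_k^3\,(1+O(k^{-2})).\tag{2.2}$$

We compare (2.1) with the symplectic Euler map $\Phi_s(x,v)=(x+sv,\ v-s\nabla f(x+sv))$, using the following classical result [3, Chapters III and IX]. Let $H_0=f+\frac12|v|^2$. There are universal linear combinations $H_j$ of $j$-fold Poisson brackets of $f$ and $\frac12|v|^2$ such that, for each $N$ and each smooth $f$, the function $H^{(s)}=\sum_{j<N}s^jH_j$ satisfies
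$$H^{(s)}\circ\Phi_s-H^{(s)}=O(s^N)\quad\text{at each point, as }s\to0.\tag{2.3}$$
Such modified energies have been applied to momentum methods in [2, 4, 5]. We write $\tilde H_k=H^{(s_k)}(x_k,v_k)$.

Our steps $s_k$ tend to infinity when $p>2$. The next proposition shows that only a rescaled step has to be small.

**Proposition 2.5.** *Fix $n>2$, $N\geq1$ and a real number $a$. Suppose that $E_k\le e$ and $h_k:=s_ke^{1/2-1/n}\le1$. Suppose also that $f$ is smooth near the segment $[x_k,x_{k+1}]$, with $\|D^jf\|\le B_je^{1-j/n}$ on it for all $j\ge1$. Put $\mathrm{err}_k=h_k/k+k^{-2}+h_k^N$. Then*
$$f(x_{k+1})=f(x_k)+O(h_ke),\quad \tilde H_k=E_k+O(h_ke),\quad E_{k+1}=E_k+O\big((h_k+1/k)e\big),\tag{2.4}$$
$$\tau_{k+1}^a\tilde H_{k+1}-\tau_k^a\tilde H_k=\sigma_k\tau_k^a\,(aE_k-3|v_k|^2)+O(\tau_k^a\,e\,\mathrm{err}_k).\tag{2.5}$$

*Proof.* Divide positions by $e^{1/n}$, velocities by $e^{1/2}$, and $f$ by $e$. This multiplies the steps in (2.1) by $e^{1/2-1/n}$. It divides $H_j$ by $e^{1+j(1/2-1/n)}$, and so divides $\tilde H$ by $e$. We may therefore assume that $e=1$ and $s_k=h_k$. Now $v_k$ and each derivative of $f$ on the segment are bounded, which gives (2.4).

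At $(x_k,v_k)$, the left side of (2.3) has a bounded $N$th derivative in $s\in[0,h_k]$. It is therefore uniformly $O(h_k^N)$ at $s=h_k$. Write $\Phi_{h_k}(x_k,v_k)=(x_{k+1},v')$. Then
$$v'=v_k+O(h_k),\qquad v_{k+1}=v'-3\sigma_kv_k+O(h_k/k+k^{-2}),\qquad s_{k+1}=h_k(1+O(1/k)).$$
Replacing $(v',s_k)$ by $(v_{k+1},s_{k+1})$ changes $H_0$ by $-3\sigma_k|v_k|^2+O(h_k/k+k^{-2})$. It changes each $s^jH_j$ with $j\ge1$ by $O(h_k/k)$. This proves (2.5) for $a=0$. The general case follows from $\tau_{k+1}^a=\tau_k^a(1+a\sigma_k+O(k^{-2}))$. ∎

## 3 Explicit-Implicit Euler Method at a Flat Minimum

**Theorem 3.1.** *Let $f$ be $C^\infty$ with $\nabla^2f(0)=0$. Let $p\ge2$, $0<p_0<p_c$ and $R>0$. There are $\delta_0,B>0$ such that, for all $\delta<\delta_0$ and all initial pairs in $\mathcal B_R$,*
$$f(x_k)\le E_k\le B(\delta k)^{-pM/(M-2)}\qquad\text{whenever }\epsilon k^{p-p_0}\le1.$$
*In particular:*

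*(a) If $p<p_c$, we may take $p_0=p$, and the bound holds for every $k\ge k_0$.*

*(b) If $p\ge p_c$, the bound holds for $k\le\epsilon^{-1/(p-p_0)}$.*

*Proof Outline.* Appendix A gives the details.

**Step 1.** The usual Lyapunov function controls the run on a bounded interval of time, after which $E_k$ is small.

**Step 2.** While the claimed bound holds, the rescaled step $h_k$ is at most a negative power of $k$. This is where $p_c$ enters. For large $N$, the errors in Proposition 2.5 are then summable.

**Step 3.** A Lyapunov function built from $\tilde H_k$ recovers the bound with half the constant, which closes an induction. ∎

## 4 Divergence of the Explicit-Implicit Euler Method

### 4.1 Nonzero Hessian

**Theorem 4.1.** *If $\nabla^2f(0)\ne0$, $p>2$ and $\delta>0$, then almost every initial pair gives a diverging run.*

*Proof.*

**Step 1.** Let $H=\nabla^2f(0)$. Let $\lambda$ be its least positive eigenvalue and $\Pi$ the orthogonal projection onto its range. Choose a closed ball about $0$ on which $\|\nabla^2f-H\|\le\lambda/8$. For $K$ with $\gamma_K\lambda\ge72$, let $S_K$ be the closed set of pairs $(x_K,x_{K+1})$ whose run stays in this ball from time $K$ on.

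By (1.3), the difference $w_k$ of two such runs satisfies, for $k>K$,
$$|w_{k+1}+\gamma_kHw_k|\le(\gamma_k\lambda/8+2)|w_k|+|w_{k-1}|.$$

**Step 2.** Suppose that $|w_{k-1}|\le|w_k|\le2|\Pi w_k|$. The right side above is then at most $\gamma_k\lambda|w_k|/6\le\gamma_k|Hw_k|/3$. Hence
$$|\Pi w_{k+1}|\ge\tfrac23\gamma_k|Hw_k|\ge24|w_k|,\qquad |w_{k+1}|\le\tfrac43\gamma_k|Hw_k|\le2|\Pi w_{k+1}|.$$
The supposition therefore persists and $w$ grows geometrically. Since $w$ is bounded, this forces $w_k=0$.

**Step 3.** It follows that $S_K-S_K$ contains no neighborhood of $0$. By Steinhaus's theorem, $S_K$ is null. Every converging run belongs to some $S_K$, and $(x_K,x_{K+1})$ is an invertible linear function of $(x_K,z_K)$. Proposition 2.1 completes the proof. ∎

### 4.2 Zero Hessian

**Theorem 4.2.** *Let $m\ge4$ be even, let $r\ge2$ be an integer, and consider the convex polynomial*
$$f(u,y)=\tfrac1m(u^2+y^{2r})^{m/2},$$
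*whose orders are $m$ and $M=rm$. Let $p>p_c$ and $R>0$. There are $A,\delta_0>0$ such that for every $\delta<\delta_0$:*

*(a) Almost every initial pair in $\mathcal B_R$ gives a diverging run.*

*(b) At $k=\lceil A\epsilon^{-1/(p-p_c)}\rceil$, some initial pair in $\mathcal B_R$ gives $|x_k|\ge2^k$.*

*Proof Outline.* Appendix B gives the details.

**Step 1.** On a converging run, $u_k$ decays so fast that $y_k$ follows a damped scalar equation with decaying forcing.

**Step 2.** Either $y_k$ repeatedly has its natural size, which forces $u_k$ to be exponentially small, or $y_k$ decays essentially like $k^{-p}$. Both events are null by Proposition 2.1.

**Step 3.** For (b), the linearization along the $y$ axis grows faster than Markov's inequality allows for a bounded polynomial. ∎

**Corollary 4.3.** *Let $f$ be $C^\infty$ and $2<p<4$. The following are equivalent:*

*(i) For every $R$ and all sufficiently small $\delta$, every run from $\mathcal B_R$ converges.*

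*(ii) $\nabla^2f(0)=0$.*

*The equivalence also holds for $p=4$ if $f$ is analytic, and for all $p>2$ if $d=1$. For each $p>4$ it fails for some polynomial in two variables.*

*Proof.* Apply Theorems 3.1 and 4.1. Under (ii) we have $p_c\ge4$, with strict inequality if $M<\infty$, and $p_c=\infty$ if $d=1$. For the last claim take $m=4$ in Theorem 4.2, where $p_c=4+2/(r-1)$. ∎

### 4.3 Growth Between Quadratic and Quartic

A smooth function has no order of vanishing between $2$ and $4$. For less regular functions, volume contraction gives a threshold that increases from $2$ to $\infty$ across this range.

**Theorem 4.4.** *Let $2<q<4$ and $\delta>0$.*

*(a) If $f(x)\ge c|x|^q$ near $0$ and $p>\frac{q+2}{4-q}$, then almost every initial pair gives a diverging run.*

*(b) If $f(x)=|x|^q/q$, $d\ge2$ and $2\le p<\frac{q+2}{4-q}$, then $f(x_k)=O(k^{-3pq/(q+2)})$ for a nonempty open set of initial pairs.*

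*Proof.* Constants in this proof may depend on $\delta$.

**Step 1.** In case (a), convexity gives $|\nabla f(x)|\ge c|x|^{q-1}$ near $0$. Put $\ell=(p-2)/(q-2)$. By (1.3) and Proposition 2.2, each converging run has an integer $J$ with
$$|x_k|\le Jk^{-\ell},\qquad |z_k|\le Jk^{1-\ell}\qquad\text{for all }k.$$
For fixed $J$, Proposition 2.1 shows that these initial pairs have measure $O(k^{d(p+1-2\ell)})$ for every $k$. The hypothesis on $p$ says that $2\ell>p+1$, which proves (a).

**Step 2.** For (b), put $\mu=6q/(q+2)<4$, so that $\mu/2+\mu/q=3$, and let $e_k=\tau_k^{-\mu}$. For large $K$, consider the open set of states with
$$E_K<e_K/4,\qquad |x_K\wedge v_K|>\tau_K^{-3}/20.$$
It contains the states with $x_K\perp v_K$, $|x_K|=e_K^{1/q}/4$ and $|v_K|=e_K^{1/2}/4$. By Proposition 2.1 it corresponds to a nonempty open set of initial pairs.

Since $f$ is radial, (2.1) multiplies $x_k\wedge v_k$ by $\lambda_k$. By (2.2), $|x_k\wedge v_k|\ge\tau_k^{-3}/40$ for all $k\ge K$. While $E_k\le e_k$, the line through $x_k$ in direction $v_k$ therefore stays at distance at least $ce_k^{1/q}$ from $0$. Moreover,
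$$h_k=s_ke_k^{1/2-1/q}=\sigma_k\tau_k^{4-\mu}\asymp k^{p(4-q)/(q+2)-1}$$
is a negative power of $k$. Thus $|x|\asymp e_k^{1/q}$ on $[x_k,x_{k+1}]$, and Proposition 2.5 applies with $n=q$.

**Step 3.** Let $\mathcal L_k=\tau_k^\mu\tilde H_k+\frac\mu q\tau_k^{\mu-1}\langle x_k,v_k\rangle$. By (2.1) and (2.4), the increment of $\tau_k^{\mu-1}\langle x_k,v_k\rangle$ is
$$\sigma_k\tau_k^\mu\big(|v_k|^2-qf(x_k)\big)+O(\mathrm{err}_k+\tau_k^{\mu-4}/k).$$
In $\mathcal L_{k+1}-\mathcal L_k$, this main term cancels the main term of (2.5) with $a=\mu$. The errors are summable for large $N$.

Also $\mathcal L_k=E_k/e_k+o(1)$, uniformly in $k\ge K$ as $K\to\infty$. So if $E_j\le e_j$ for $K\le j\le k$, then $E_k\le e_k/2$, and (2.4) gives $E_{k+1}\le e_{k+1}$. Induction proves (b). ∎

## 5 Examples

The entries below follow from the theorems, for small $\delta$ and bounded initial pairs. Divergence is meant almost everywhere.

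| $f$ | $(m,M)$ | Converging | Diverging |
|---|---|---|---|
| $\lVert Ax\rVert_4^4$, $A$ injective | $(4,4)$ | all $p$, at rate $O(k^{-2p})$ | never |
| $(u^2+y^4)^2$ | $(4,8)$ | $p<6$, at rate $O(k^{-4p/3})$ | $p>6$ |
| $(u^2+y^6)^2$ | $(4,12)$ | $p<5$, at rate $O(k^{-6p/5})$ | $p>5$ |
| $u^4+y^8$ | $(4,8)$ | all $p$, at rate $O(k^{-4p/3})$ | never |

For the last row, apply Theorem 3.1 to each coordinate. That function differs from the second only by the term $2u^2y^4$. So $p_c$ is a worst-case threshold for given $(m,M)$, and the instability at a flat minimum comes from coupling between coordinates. The reduction to one dimension that works for quadratics cannot detect it.

## 6 Discussion

The explicit-implicit method was known to fail even on strongly convex quadratics. For smooth objectives and $2<p<4$, curvature at the minimizer turns out to be the only obstruction. At higher orders a second obstruction appears, in which a slowly decaying coordinate keeps the curvature too large in another direction.

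Several questions remain. We have not treated the end behavior at $p=p_c$, and we have shown that a finite $p_c$ is sharp only when $M$ is a finite multiple of $m$. The bound $\delta_0$ is not explicit. Theorem 3.1 includes starts from rest, $z_{k_0}=x_{k_0}$, but the almost-everywhere statements do not address this null set. It would also be of interest to find the exact threshold of each individual analytic objective.

## Appendix A. Proof of Theorem 3.1

Put $\mu=2M/(M-2)\in[2,4]$. We choose a large $\Lambda\ge\max(1,170R^2)$, then a large $T\ge\sqrt{2\Lambda}$, and then a small $\delta$. In this appendix $B$ is independent of all three. The symbol $o(1)$ refers to $\delta\to0$ with $\Lambda$ and $T$ fixed, uniformly in $k$ and in the initial pair.

Let $k_1$ be the first index with $\tau_{k_1}\ge T$. As $\delta\to0$ we have $k_1\to\infty$, and eventually $\tau_{k_1}\le2T$.

### A.1 The First Iterations

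Let $\alpha_k=Cp\epsilon k^{p-1}$ and $A_k=C\epsilon(k-1)k^{p-1}\ge\tau_k^2/8$. We use the discrete form of the Lyapunov function of [8, 10]:
$$\mathcal E_k=A_kf(x_k)+\tfrac12|z_k|^2.$$
Since $z_k=x_{k+1}+\frac{k-p}p(x_{k+1}-x_k)$, convexity gives
$$\langle\nabla f(x_{k+1}),z_k\rangle\ge\tfrac kpf(x_{k+1})-\tfrac{k-p}pf(x_k).$$
We have $\alpha_{k+1}k/p=A_{k+1}$. Bernoulli's inequality gives $(\frac k{k+1})^{p-1}\ge\frac{k-p}{k-1}$, that is, $\alpha_{k+1}(k-p)/p\le A_k$. Expanding $|z_{k+1}|^2$, we obtain
$$\mathcal E_{k+1}\le\mathcal E_k+\tfrac12\alpha_{k+1}^2|\nabla f(x_{k+1})|^2.$$

Each $x_{k+1}$ is a convex combination of $x_k$ and $z_k$. So while $\mathcal E\le R^2$, all these points have norm at most $\sqrt2R$. Since $\mathcal E_{k_0}\le R^2/2+o(1)$ and $\sum_{k\le k_1}\alpha_k^2=o(1)$, induction gives $\mathcal E_k\le R^2$ for $k\le k_1$. Therefore
$$|x_k|,|z_k|\le\sqrt2R,\qquad f(x_k)\le8R^2\tau_k^{-2},\qquad E_k\le24R^2\tau_k^{-2}\qquad(k\le k_1).\tag{A.1}$$
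As $\tau_k\le2T$, this proves the theorem for $k\le k_1$.

### A.2 The Rescaled Step

From now on we consider only indices $k\ge k_1$ with $\epsilon k^{p-p_0}\le1$. These form an interval, on which $\tau_k\le Bk^{p_0/2}$. It suffices to prove that
$$E_k\le e_k:=\Lambda\tau_{k_1}^{\mu-2}\tau_k^{-\mu}.$$
This holds at $k_1$ by (A.1). Note that $\Lambda\tau_k^{-\mu}\le e_k\le\Lambda/T^2\le1/2$.

The number $\chi=1-\mu(1/2-1/n)$ decreases to $2/p_c$ as $n\uparrow m$. Fix $n\in(2,m)$ with $0<\chi<2/p_0$, and put $\eta=1-p_0\chi/2>0$. Then
$$h_k=s_ke_k^{1/2-1/n}\le B_{\Lambda,T}\,k^{-\eta}.$$
Fix $N\ge2/\eta$. We have $\sup_kh_k=o(1)$ and $\sum_k\mathrm{err}_k=o(1)$.

Suppose that $E_k\le e_k$. The segment $[x_k,x_{k+1}]$ has length at most $\sqrt2h_ke_k^{1/n}$. By Proposition 2.3, $|\nabla f|\le Be_k^{1-1/n}$ wherever $f\le2e_k$. Since $h_k=o(1)$, $f$ cannot reach $2e_k$ along the segment. Proposition 2.3 now supplies all the derivative bounds required by Proposition 2.5.

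By (2.4), $E_k\le e_k/2$ implies $E_{k+1}\le e_{k+1}$. So it remains to assume that $E_j\le e_j$ for $k_1\le j\le k$, and to deduce that $E_k\le e_k/2$.

### A.3 The Case $M<\infty$

With $W$ from Proposition 2.4, define
$$G_j=\tau_j^3\langle Wx_j,v_j\rangle,\qquad\mathcal L_j=\tau_j^4\tilde H_j+4G_j.$$
This is an anisotropic form of the functional in Pohozaev's identity [6]. Isotropic Lyapunov functions of this type appear in [1]. For $x\in\{x_j,x_{j+1}\}$, Proposition 2.4 gives
$$|x||v_j|\le Be_j^{1/M+1/2}=Be_j^{1-1/\mu}\le B\Lambda^{-1/\mu}\tau_je_j.\tag{A.2}$$
By (2.1), (2.2) and (A.2),
$$G_{j+1}-G_j=\sigma_j\tau_j^4\langle Wv_j,v_j\rangle-\sigma_{j+1}\tau_{j+1}^4\langle Wx_{j+1},\nabla f(x_{j+1})\rangle+O(\tau_j^4e_jj^{-2}).$$
By Proposition 2.4 and (2.4), the last inner product equals $f(x_j)+O(e_j(h_j+e_j^\kappa))$. When we add (2.5) with $a=4$, the terms in $f(x_j)$ cancel:
$$\mathcal L_{j+1}-\mathcal L_j=-\sigma_j\tau_j^4\langle(I-4W)v_j,v_j\rangle+O\big(\tau_j^4e_j(\mathrm{err}_j+e_j^\kappa/j)\big).$$

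The first term is nonpositive because $m\ge4$. The sequence $\tau_j^4e_j$ is nondecreasing, and $\sum_je_j^\kappa/j\le B(\Lambda/T^2)^\kappa$. By (A.1),
$$\mathcal L_{k_1}\le B\tau_{k_1}^2=B\Lambda^{-1}\tau_{k_1}^4e_{k_1}.$$
Summing over $j<k$ and applying (A.2) to $G_k$, we find
$$E_k/e_k\le B\big(\Lambda^{-1}+\Lambda^{-1/\mu}+(\Lambda/T^2)^\kappa\big)+o(1).$$
Our order of choosing $\Lambda$, $T$ and $\delta$ makes this at most $1/2$.

### A.4 The Case $M=\infty$

Here $e_j=\Lambda\tau_j^{-2}$. Put $G_j=2\tau_j\langle x_j,v_j\rangle+2|x_j|^2$. Direct substitution of (2.1) gives
$$G_{j+1}-G_j=2\sigma_j(1-\sigma_j)\tau_j^2|v_j|^2-2\sigma_{j+1}\tau_{j+1}^2\langle x_{j+1},\nabla f(x_{j+1})\rangle.$$
Now use $\langle x,\nabla f(x)\rangle\ge f(x)$, (2.4), and (2.5) with $a=2$. They show that $\tau_j^2\tilde H_j+G_j$ increases by at most $B\Lambda\,\mathrm{err}_j$ at step $j$.

This quantity equals $\tau_j^2f(x_j)+2|z_j|^2+o(1)$. By (A.1), we conclude that $\tau_j^2f(x_j)+2|z_j|^2\le13R^2$ for $j\le k$. Hence $|z_j|,|x_j|\le3R$, and $E_k\le85R^2\tau_k^{-2}\le e_k/2$. ∎

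## Appendix B. Proof of Theorem 4.2

Write $x_k=(u_k,y_k)$, $z_k=(\zeta_k,w_k)$ and $\rho=(u^2+y^{2r})^{1/2}$. Then
$$\partial_uf=\rho^{m-2}u,\qquad \partial_yf=r\rho^{m-2}y^{2r-1}.$$
Put
$$b=\frac p{M-2},\quad Y_k=t_k^by_k,\quad Z_k=t_k^bw_k,\quad K_*=\epsilon^{-1/(p-p_c)},\quad\nu_k=\gamma_k^{-1/(m-2)}.$$
Since $p_c=(M-2)/(r-1)$, we have
$$\gamma_k=Cp^2\omega_k\,t_k^{br(m-2)},\qquad\text{where }\ \omega_k=k^{-2}t_k^{2p/p_c}=(k/K_*)^{2p/p_c-2}.\tag{B.1}$$

### B.1 The Coordinate $u$ on a Converging Run

Consider a converging run from $\mathcal B_R$. Let $\eta=1/(20M)$, $p_0=(1-\eta)p_c$ and $K=\lfloor\epsilon^{-1/(p-p_0)}\rfloor$. Then $K\to\infty$ as $\delta\to0$, and $\omega_K\asymp K^{-2\eta}$. Theorem 3.1 and (B.1) give
$$|Y_K|+|Z_K|\le B,\qquad|u_K|\le Bt_K^{-br}\le B\nu_K.$$
By (1.3),
$$\gamma_k\rho_k^{m-2}|u_k|\le|u_{k-1}|+2|u_k|+|u_{k+1}|.\tag{B.2}$$
Since $\rho\ge|u|$, Proposition 2.2 gives $|u_k|\le B\nu_k$ for $k\ge K$. Using (B.2) again, $\rho_k^{m-2}|u_k|\le B\nu_k^{m-1}$ for $k>K$.

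Write $\partial_yf(x_k)=ry_k^{M-1}+g_k$. The mean value theorem gives $0\le\rho^{m-2}-y^{r(m-2)}\le B\rho^{m-4}u^2$. Therefore, for $k>K$,
$$|g_k|\le B\rho_k^{m-2-1/r}u_k^2\le B\rho_k^{m-2}|u_k|^{2-1/r}\le B\nu_k^{m-1/r}.$$
Define $\Gamma_k=-Cp^2\frac k{k+1}t_{k+1}^{b(M-1)}g_{k+1}$. By (B.1), $|\Gamma_k|\le B\omega_k^{-\theta}$, where $\theta=\frac{m-1/r}{m-2}\in(1,2)$. Hence
$$\sum_{k\ge K}\Gamma_k^2/k\le BK^{8\eta}.\tag{B.3}$$

### B.2 The Coordinate $y$

Put $V_k=pZ_k-(p-b)Y_k$ and
$$\Psi(Y)=\frac{Cp^2}mY^M-\frac{b(p-b)}2Y^2+\Psi_0,\qquad D_k=\tfrac12V_k^2+\Psi(Y_k),$$
where $\Psi_0$ is large enough that $\Psi(Y)\ge1+Y^2$. Let $S_k=1+|Y_k|+|V_k|\le BD_k^{1/2}$. The update (1.2) gives
$$Y_{k+1}-Y_k=\frac{V_k}k+O\Big(\frac{S_k}{k^2}\Big),\qquad V_{k+1}-V_k=\frac{-(p-2b)V_k-\Psi'(Y_k)+\Gamma_k}k+O\Big(\frac{S_k^{M-1}}{k^2}\Big).$$
Since $p-2b>0$, Taylor expansion yields
$$D_{k+1}-D_k\le\frac{-(p-2b)V_k^2+V_k\Gamma_k}k+B\frac{D_k^M+\Gamma_k^2}{k^2}\le B\frac{\Gamma_k^2}k+B\frac{D_k^M}{k^2}.\tag{B.4}$$

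If $D_j\le K^{1/(2M)}$ for $K\le j\le k$, then (B.3) and (B.4) give $D_{k+1}\le BK^{8\eta}$. This is at most $K^{1/(2M)}$ for small $\delta$. So for all $\delta$ below a threshold that does not depend on the run, $Y_k$ and $Z_k$ are bounded on every converging run from $\mathcal B_R$.

### B.3 Converging Runs Form a Null Set

Fix such a $\delta$. In this subsection, constants may depend on $\delta$ and on the run. Put $\ell=(p-2)/(m-2)$, which exceeds $1$ because $p>p_c>m$. On a converging run we have shown that
$$u_k=O(k^{-\ell}),\qquad\zeta_k=O(k^{1-\ell}),\qquad y_k,w_k\to0,\qquad Y_{k+1}-Y_k=O(1/k).$$

**Case 1: $Y_k\not\to0$.** There are $c\in(0,1)$ and infinitely many $k$ such that $|Y_j|\ge c$ whenever $|j-k|\le ck$. For large $k$, (B.1) gives $\gamma_j\rho_j^{m-2}\ge6$ on this window. There (B.2) implies
$$|u_j|\le\tfrac12\max(|u_{j-1}|,|u_{j+1}|).$$
Iterating, $|u_k|+|u_{k+1}|=O(2^{-ck})$. So for infinitely many $k$, the state lies in the box
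$$|u|,|\zeta|\le k^{-p-1},\qquad|y|,|w|\le1.$$
Its volume is $16k^{-2p-2}$. By Proposition 2.1 with $d=2$, this case occurs only on a null set.

**Case 2: $Y_k\to0$.** We have $w_k=w_{k-1}-c_ky_k/k$, where
$$c_k=Cpr\,(t_k^{br}\rho_k)^{m-2}\,Y_k^{2r-2}.$$
By (B.1), $t_k^{br}u_k\to0$, so $c_k\to0$. Let $\bar Y_k=\max_{j\ge k}|Y_j|$. Since $w_k\to0$,
$$|Z_k|\le\sum_{j>k}\frac{c_j}j\Big(\frac kj\Big)^b|Y_j|=o(1)\,\bar Y_k.$$
The first equation of (1.2) now gives
$$|Y_{k+1}|\le\Big(1-\frac{p-b-o(1)}k\Big)\bar Y_k.$$
For large $k$, a positive maximum $\bar Y_k$ therefore cannot be attained after index $k$, so $\bar Y_k=|Y_k|$. Iterating the last inequality gives $|y_k|+|w_k|\le k^{-p+o(1)}$.

Put $a=(\ell-1)/4$. For all large $k$, the state lies in the box
$$|u|\le k^{a-\ell},\qquad|\zeta|\le k^{a+1-\ell},\qquad|y|,|w|\le k^{a-p}.$$
Its volume is $16k^{-2p-\ell}$, so this case is also null. Proposition 2.1(a) now proves part (a).

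### B.4 The Number of Iterations Before Divergence

Constants are again independent of $\delta$. Consider the run with $x_{k_0}=z_{k_0}=(0,R/2)$. It stays on the $y$ axis, so (B.4) holds for all $k$ with $\Gamma_k=0$.

For small $t_*>0$ and $t_k\le2t_*$, the update (1.2) gives $y_k,w_k=R/2+O(t_*^p)$. At the first index $k'$ with $t_{k'}\ge t_*$, we therefore have $Y_{k'}\asymp t_*^b$ and
$$D_{k'}-\Psi_0=\big(-\tfrac12b(p-2b)+O(t_*^p)\big)Y_{k'}^2.$$
Fix $t_*$ so that this is at most a negative constant. By (B.4), the total later increase of $D_k$ is $O(\delta)$. For small $\delta$ we get $\Psi(Y_k)\le\Psi(0)-c$ for $k\ge k'$. Thus $|Y_k|\le B$ for all $k$, and $|Y_k|\ge c$ for $k\ge k'$. Also $k'<K_*$.

Variations of $u$ along this run satisfy
$$\xi_{j+1}=(1+\beta_j-a_j)\xi_j-\beta_j\xi_{j-1},\qquad a_j=Cp^2\omega_jY_j^{r(m-2)}.$$
Choose a constant $A_0\ge1$ such that $a_j\ge4$ for $j\ge J:=\lceil A_0K_*\rceil$. Take the solution with $(\xi_{J-1},\xi_J)=(0,1)$.

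For $k_0<j\le J$ we have $a_j\le B$ and $\beta_j\ge\beta_{k_0+1}>0$. Solving backwards, the corresponding variation of the initial pair has length at most $B^{K_*}$. Solving forwards, induction gives $|\xi_{j+1}|\ge(a_j-3)|\xi_j|$ for $j\ge J$. So for large $A$ and $k=\lceil AK_*\rceil$,
$$|\xi_k|\ge\big(cA^{2p/p_c-2}\big)^{k/2-1}.$$

On the other hand, $u_k$ is a polynomial of degree at most $M^k$ in the initial pair. Restrict it to the segment of half-length $R/2$ centered at our initial pair, in the direction of the variation. This segment lies in $\mathcal B_R$. Markov's inequality, $\max_{[-1,1]}|Q'|\le(\deg Q)^2\max_{[-1,1]}|Q|$, gives
$$|\xi_k|\le\frac2R\,B^{K_*}M^{2k}\max_{\mathcal B_R}|u_k|.$$
The constants $B$ and $c$ do not depend on $A$. For sufficiently large $A$, the two bounds force $\max_{\mathcal B_R}|u_k|\ge2^k$. This proves part (b). ∎
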